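\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{\bf Sharp limits of pointwise safe transfer learning for functional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning (TL) from summary statistics can be protected against negative transfer under an aggregate loss, but an individual prediction may still get worse. We call an estimator of a single prediction, or of a single value of the coefficient function, safe if its mean squared error never exceeds that of target-only least squares, whatever the source reports. We determine how much a safe estimator can gain in Gaussian scalar-on-function regression with $n$ subjects, $M$ basis functions and an entirely unknown covariance. For all $M\ge4$ and $n\ge M+4$, we find the largest guaranteed relative reduction in error, up to universal constants, as a function of the covariance and coefficient discrepancies between source and target. One control-variates estimator attains it adaptively. The best order is $(M/n)^{1/2}$. For $M\le n/2$, it falls to $M^{1/4}n^{-1/2}$ when the covariances are unrelated. Above a critical level of discrepancy, we obtain the exact asymptotic constant. When $M/n\to\gamma\in(0,1)$, a close source safely removes a fraction at least $0.76\gamma$ of the error. The impossibility bounds rest on a prior that makes the nuisance part of the data exactly ancillary.
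\end{abstract}

\section{Introduction}\label{sec:intro}

Functional regression often fits dozens of basis coefficients to a modest number of subjects. Transfer learning (TL) offers relief by drawing on related studies, which may release only a fitted model and a covariance matrix. Such a source can be misleading in ways that the analyst cannot verify. A clinician who predicts an outcome from one patient's curve would like to know that borrowing cannot make that prediction worse, and how much better it can make it.

Much of the statistical theory of TL concerns rates under an aggregate loss; see Li et al.\ (2022) for sparse regression, Lin and Reimherr (2024) for scalar-on-function regression (SoFR), and Chakraborty and Maity (2026) for the cost of adapting to unknown biases. Shrinkage gives finite-sample protection (Green and Strawderman, 1991; Chen et al., 2015), and the recent methods of Wang and Lin (2026) and Jing et al.\ (2026) accommodate general covariances. These guarantees concern a quadratic loss that sums over several directions. For a scalar estimand in a normal model with known covariance, the unbiased estimator is admissible, so any gain must be paid for with a larger worst-case risk (Bickel, 1984; Armstrong et al., 2023).

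Yang and Zhou (2026) aim at a stronger, pointwise guarantee. Their ideal control-variates (CVS) estimator for SoFR has a mean squared error no larger than that of the target-only estimator at every point, but it requires the unknown mean of the control variates. Their bound on the distance between the feasible and ideal estimators is at least as large as the variance term of the target-only rate, so it does not establish an improvement. They also argue that similarity of covariance functions governs the performance of TL. Two questions follow. How much can a feasible estimator gain while keeping the pointwise guarantee? How does the answer depend on covariance similarity?

Conditionally on the curves, admissibility rules out any gain over least squares. Averaging over random regressors changes this. Brown (1990) showed that the least squares intercept is inadmissible when the regressors have a known mean, and Spiess (2017) improved the coefficient of a treatment known to be unrelated to the controls. Both use exact knowledge about the design, which an unverified source cannot supply.

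This work answers the two questions without such knowledge. First, we obtain matching finite-sample bounds on the largest safe gain, together with a CVS estimator that attains them from summary statistics. Second, we identify the exact asymptotic constant when the discrepancies exceed a critical level. Third, we show that the gain is a substantial fraction of the whole error when the number of basis functions is proportional to the sample size. We know of no earlier matching bounds for this problem.

Section \ref{sec:problem} defines the safe gain, and Section \ref{sec:method} constructs the estimator. Section \ref{sec:theory} states the results, whose scope is discussed in Section \ref{sec:conclusion}. All proofs are in the appendix.

\section{Problem formulation}\label{sec:problem}

The target dataset consists of $n$ independent and identically distributed subjects with
$$
Y_i=\langle X_i,\beta\rangle_{L^2}+\varepsilon_i,\qquad Z_{i,j}=X_i(t_j)+\epsilon_{i,j},\quad j=1,\ldots,J.
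$$
The curves and errors are centered, Gaussian and mutually independent. Only $Y_i$ and $\bm Z_i=[Z_{i,1},\ldots,Z_{i,J}]^\top$ are observed. Fix a basis $\bm\phi=[\phi_1,\ldots,\phi_M]^\top$ that is linearly independent on the grid, with Gram matrix $\bm\Psi$. Penalized least squares with a fixed penalty gives smoothed curves $\widehat X_i=\bm\phi^\top\bm P\bm Z_i$ for a fixed matrix $\bm P$. Put $\bm x_i=\bm\Psi\bm P\bm Z_i$, so that $\langle\widehat X_i,\bm\phi^\top\bm c\rangle_{L^2}=\bm x_i^\top\bm c$. By joint normality,
\begin{equation}\label{eq:model}
\bm x_i\sim N(\bm0,\bm\Sigma),\qquad Y_i\mid\bm x_i\sim N(\bm x_i^\top\bm c,\sigma^2)
\end{equation}
holds exactly. Here $\bm c$ gives the best predictor based on the smoothed curve, and $\sigma^2$ absorbs the smoothing and truncation errors. The parameter $\omega=(\bm c,\bm\Sigma,\sigma)$ is unrestricted apart from $\bm\Sigma\succ0$ and $\sigma>0$. Every such $\omega$ arises from a functional model, as is seen by taking noiseless curves in the span of $\bm\phi$.

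We estimate $\theta=\bm a^\top\bm c$ for a given $\bm a\ne\bm0$. If $\bm a=\bm\phi(t)$, then $\theta$ is the value at $t$ of the working coefficient function $\bm\phi^\top\bm c$. If $\bm a$ is the feature vector of a new noisy curve, the mean squared prediction error for its response is exactly $\sigma^2$ plus the mean squared error for $\theta$.

Let $\bm X$ have rows $\bm x_i^\top$, and put $\bm S=\bm X^\top\bm X$ and $\hat{\bm c}=\bm S^{-1}\bm X^\top\bm Y$. Write
$$
r=M-1,\qquad m=n-r,\qquad \alpha=(1/r+1/m)^{1/2}.
$$
The local estimator $\hat\theta=\bm a^\top\hat{\bm c}$ has risk $\cR_0(\omega)=\sigma^2\bm a^\top\bm\Sigma^{-1}\bm a/(m-2)$. It is regularized through the choice of $M$. (A ridge fit with a fixed positive definite penalty is a unique Bayes rule, so it cannot be improved safely.) The \emph{gain} of an estimator $\tilde\theta$ is
$$
G(\tilde\theta,\omega)=1-\E_\omega(\tilde\theta-\theta)^2/\cR_0(\omega).
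$$
We call $\tilde\theta$ \emph{safe} if $G(\tilde\theta,\omega)\ge0$ for every $\omega$.

The source reports a vector $\bm b\in\mathbb R^M$ and a matrix $\bm\Omega\succ0$, such as the fitted coefficients and Gram matrix of one or several pooled studies. They are independent of the target data and are treated as fixed. Nothing else is assumed about them. Put
$$
\delta=\bm a^\top(\bm c-\bm b),\qquad \bm p=\bm\Omega^{-1}\bm a/(\bm a^\top\bm\Omega^{-1}\bm a).
$$
The covariance and coefficient discrepancies are
$$
d_\Sigma=(\bm p^\top\bm\Sigma\bm p)(\bm a^\top\bm\Sigma^{-1}\bm a)-1,\qquad
d_c=(\bm c-\bm b)^\top\bm\Sigma(\bm c-\bm b)/\sigma^2.
$$
By Kantorovich's inequality, $0\le d_\Sigma\le(\varkappa-1)^2/(4\varkappa)$, where $\varkappa$ is the ratio of the extreme eigenvalues of $\bm\Omega^{-1}\bm\Sigma$. The empirical version of this matrix appears in the similarity condition of Yang and Zhou (2026). For tolerances $u$ and $v$, let
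$$
\cN(u,v)=\{\omega:\ d_\Sigma\le ru/n,\ \ d_c\le rv/n,\ \ \delta^2\le\cR_0(\omega)\}.
$$
The last requirement says that the source is within one standard error of $\theta$. Our object is the largest gain that can be guaranteed on this set without harm anywhere:
\begin{equation}\label{eq:G}
\cG(u,v)=\sup_{\tilde\theta\ {\rm safe}}\ \inf_{\omega\in\cN(u,v)}G(\tilde\theta,\omega).
\end{equation}
The supremum includes estimators that use all subject-level target data $(\bm X,\bm Y)$ and know $(u,v)$.

\section{Methodology}\label{sec:method}

\subsection{Bounding the bias of the source}

The control variate $\hat\delta=\bm a^\top(\hat{\bm c}-\bm b)$ has unknown mean $\delta$. For a constant $U\ge0$, the estimator $\hat\theta-U\hat\delta$ does no harm exactly when $U\le2\cR_0/(\cR_0+\delta^2)$. It is therefore enough to bound $|\delta|$ from above.

Such a bound comes from the other $r$ directions of the regression. Let $\hat\sigma^2=\|\bm Y-\bm X\hat{\bm c}\|^2/(m-1)$ and
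\begin{equation}\label{eq:H}
Q=\frac1{\bm a^\top\bm S^{-1}\bm a},\qquad
\bm H=[\bm p,\ \hat{\bm c}-\bm b]^\top(\bm S-Q\bm a\bm a^\top)[\bm p,\ \hat{\bm c}-\bm b]\in\mathbb R^{2\times2}.
\end{equation}
Appendix \ref{sec:canonical} shows that $\bm H$ is independent of $\hat\delta$ and that, with $\tau^2=1/(\bm a^\top\bm\Sigma^{-1}\bm a)$,
\begin{equation}\label{eq:Lambda}
\E(\bm H)/r\ \succeq\ \bm\Lambda=\begin{bmatrix}\tau^2&\delta\tau^2\\ \delta\tau^2&\sigma^2+\delta^2\tau^2\end{bmatrix}.
\end{equation}
This inequality confines $\delta$ to an interval. The use of a nuisance sum of squares as one-sided information goes back to Stein (1964), and the resulting bound resembles those for omitted-variable bias (Cinelli and Hazlett, 2020). Define
$$
F_1=\frac{mH_{11}}{rQ},\qquad F_2=\frac{H_{22}}{r\hat\sigma^2},\qquad g_i=\Big(1-\frac1{F_i}\Big)_+,\qquad e=H_{12}\Big(\frac{1-g_1}{H_{11}H_{22}}\Big)^{1/2},
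$$
and
\begin{equation}\label{eq:ell}
w=(\alpha+g_1)(\alpha+g_2),\qquad q=e^2+w,\qquad \ell=mF_2q.
\end{equation}
Up to a constant, $\ell$ estimates an upper bound for $1+\delta^2/\cR_0$; see Lemma \ref{lem:bound}.

\subsection{Safe control-variates method}

Let $s=\hat\sigma/Q^{1/2}$ be the usual standard error of $\hat\theta$, and let $T=\hat\delta/s$. For universal constants $\Gamma$ and $\kappa$, fixed in the proof of Proposition \ref{prop:order}, put
\begin{equation}\label{eq:est}
\tilde\theta_C=\hat\theta-\kappa\Big[\frac1D+\frac1{4\{D(1+T^2)\}^{1/2}}\Big]\hat\delta,\qquad D=1+\Gamma\ell+T^2.
\end{equation}

\begin{algorithm}[ht]
\caption{Safe CVS for SoFR}
\begin{algorithmic}[1]
\State Input the target summaries $(\hat{\bm c},\bm S,\hat\sigma,n)$ and the source summaries $(\bm b,\bm\Omega)$.
\State For each point or new curve of interest, form $\bm a$ and compute \eqref{eq:H} and \eqref{eq:ell}.
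\State Output $\tilde\theta_C$ in \eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The first term in the weight earns a gain of order $1/\ell$ at every parameter. The second spends it on a move of about $\ell^{-1/2}$ standard errors toward the source, as in the limited translation rules of Efron and Morris (1971). The cost of this move is quadratic in its length, while its benefit near the source is linear. This explains the square roots below.
\end{remark}

\section{Theoretical results}\label{sec:theory}

We work under model \eqref{eq:model} and the following conditions. The first is assumed throughout. The other two describe alternative asymptotic regimes, in which $M$, $u$ and $v$ depend on $n$.
\begin{enumerate}[label=C\arabic*]
\item\label{c1} $M\ge4$ and $n\ge M+4$.
\item\label{c2} $M\to\infty$, $n-M\to\infty$ and $\min(u,v)/\alpha\to\infty$.
\item\label{c3} $M/n\to\gamma\in(0,1)$ and $\max(u,v)/\alpha\to0$.
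\end{enumerate}

Our main result gives the order of \eqref{eq:G} in finite samples. It also shows that \eqref{eq:est} attains this order without knowing the tolerances.

\begin{proposition}\label{prop:order}
There are universal positive constants $\Gamma,\kappa,C_1,C_2$ such that, under \ref{c1}, $G(\tilde\theta_C,\omega)>0$ for every $\omega$, and for all $u,v\ge\alpha$,
$$
C_1\Big(\frac{1+u}{muv}\Big)^{1/2}\le\inf_{\omega\in\cN(u,v)}G(\tilde\theta_C,\omega)\le\cG(u,v)\le C_2\Big(\frac{1+u}{muv}\Big)^{1/2}.
$$
Moreover, no safe estimator guarantees a gain above $14(r/n)^{1/2}$ on the set where $d_\Sigma=0$, $\bm c=\bm b+\delta\bm p$ and $\delta^2\le\cR_0$.
\end{proposition}

Since $m\alpha^2=n/r$, the gain at $u=v=\alpha$ is of order $(M/n)^{1/2}$. By the last assertion, a source that is exactly right about all nuisance directions does no better. For $M\le n/2$ we have $\alpha\asymp M^{-1/2}$, and covariance similarity acts in three regimes:
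$$
\cG(u,\alpha)\asymp\begin{cases}
(M/n)^{1/2},&0\le u\le\alpha,\\
M^{1/4}(nu)^{-1/2},&\alpha\le u\le1,\\
M^{1/4}n^{-1/2},&u\ge1.
\end{cases}
$$
Thus a similar covariance is worth a factor of order $M^{1/4}$. Above the critical level $\alpha$, the constant can be found as well.

\begin{proposition}\label{prop:exact}
Under \ref{c1} and \ref{c2},
$$
\cG(u,v)=\{4+o(1)\}\Big(\frac{1+u}{muv}\Big)^{1/2}.
$$
\end{proposition}

Suppose now that $M/n\to\gamma\in(0,1)$. For $u,v\ge\alpha$, Proposition \ref{prop:order} shows that $\cG(u,v)$ stays away from zero if and only if both tolerances are $O(n^{-1/2})$. Below this level the gain is numerically large.

\begin{proposition}\label{prop:first}
Under \ref{c1} and \ref{c3}, $\liminf_{n\to\infty}\cG(u,v)\ge0.76\,\gamma$.
\end{proposition}

For example, with twice as many subjects as basis functions, a close source removes at least 38\% of the mean squared error in the limit. The estimators behind Propositions \ref{prop:exact} and \ref{prop:first} are constructed in their proofs. They are exactly safe for all sufficiently large $n$.

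\begin{remark}
Let $(\bm b,\bm\Omega)$ be the least squares fit and Gram matrix of $N\ge4n$ further subjects from the target population. Inverse Wishart moments give $\E d_c=M/(N-M-1)$, $\E d_\Sigma=r/(N-M)$ and $\E\delta^2\le\cR_0/4$. By Markov's inequality, $\omega\in\cN(u,u)$ with probability at least $1/4$ for $u=\max(\alpha,Cn/N)$ and a universal $C$. The expected gain of $\tilde\theta_C$ is therefore at least a constant times $\min(M^{1/2},N/n)/n^{1/2}$. A source of size $nM^{1/2}$ already yields the best order.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

Pointwise protection against negative transfer is compatible with borrowing from an arbitrary source, and we have determined how much can be borrowed. The safe gain is small when $M$ is negligible compared with $n$. It is a fixed fraction of the error when the two are comparable, which is where TL is most needed. Reaching that fraction requires similar covariances as well as similar coefficients.

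The results have limits. They use Gaussian curves, average over the training curves, and take unpenalized least squares as the benchmark. They cover prediction from noisy curves exactly, but at a point $t$ they concern $\bm\phi^\top(t)\bm c$, which may differ from $\beta(t)$. The constants $\Gamma$ and $\kappa$ are not optimized, and we report no numerical study. The exact constant for $u,v=O(\alpha)$ remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B., Kline, P., and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.}, 9:1301--1309.
\item Bickel, P. J. (1984). Parametric robustness: Small biases can be worthwhile. \emph{Ann. Statist.}, 12:864--879.
\item Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.}, 18:471--493.
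\item Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\item Chen, A., Owen, A. B., and Shi, M. (2015). Data enriched linear regression. \emph{Electron. J. Stat.}, 9:1078--1112.
\item Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: Extending omitted variable bias. \emph{J. R. Stat. Soc. B}, 82:39--67.
\item Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. \emph{J. Amer. Statist. Assoc.}, 66:807--815.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
\item Green, E. J. and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{J. Amer. Statist. Assoc.}, 86:1001--1006.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
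\item Jing, W., Chen, X., Duan, Y., Wang, K., and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.}, 28:573--601.
\item Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B}, 84:149--173.
\item Lin, H. and Reimherr, M. (2024). On hypothesis transfer learning of functional linear models. \emph{Proc. Mach. Learn. Res.}, 235:30252--30285.
\item Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.
\item Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.}, 16:155--160.
\item Wang, R. and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.
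\item Yang, Y. and Zhou, Z. (2026). Transfer learning for functional linear regression via control variates. arXiv:2601.17217.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical details}

Below, $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise. Condition \ref{c1} gives $r\ge3$, $m\ge5$ and $\alpha<1$. We write
$$
L=\{muv/(1+u)\}^{1/2},
$$
so that $L^2\ge1/2$ when $u,v\ge\alpha$.

\subsection{Canonical form}\label{sec:canonical}

Let the columns of $\bm N\in\mathbb R^{M\times r}$ span $\bm a^\perp$. Put $\bm W=\bm X\bm N$, $\bm y_1=\bm X\bm p$ and $\bm y_2=\bm Y-\bm X\bm b$. Since $\bm a^\top\bm p=1$, this transformation of the data is invertible, and $\bm c-\bm b-\delta\bm p\in\bm a^\perp$. Hence $\delta$ is the coefficient of $\bm y_1$ in the regression of $\bm y_2$ on $(\bm y_1,\bm W)$. The residual variance of $\bm y_1$ given $\bm W$ is $\min\{\bm z^\top\bm\Sigma\bm z:\bm a^\top\bm z=1\}=\tau^2$.

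Thus the rows of $\bm W$ are independent $N(\bm0,\bm\Sigma_W)$, and $[\bm y_1,\bm y_2]$ equals $\bm W\bm B$ plus independent $N(\bm0,\bm\Lambda)$ rows, with $\bm\Lambda$ as in \eqref{eq:Lambda}. The parameter $\omega$ corresponds bijectively to $\bm\Sigma_W\succ0$, $\bm B\in\mathbb R^{r\times2}$ and $\bm\Lambda\succ0$. Computing the variances of the entries of $\bm y_1$ and $\bm y_2$ gives
\begin{equation}\label{eq:d}
d_\Sigma=(\bm B^\top\bm\Sigma_W\bm B)_{11}/\tau^2,\qquad d_c=\{(\bm B^\top\bm\Sigma_W\bm B)_{22}+\delta^2\tau^2\}/\sigma^2.
\end{equation}

Write $\bm W=\bm O\bm R$, where $\bm O$ has orthonormal columns and $\bm R$ is upper triangular with positive diagonal. Complete $\bm O$ to an orthogonal matrix $[\bm O,\bm O_\perp]$, and put $\bm V=\bm O^\top[\bm y_1,\bm y_2]$ and $\bm V_\perp=\bm O_\perp^\top[\bm y_1,\bm y_2]$. Then $\bm O$, $(\bm R,\bm V)$ and $\bm V_\perp$ are independent, and $\bm O$ is uniformly distributed. The rows of $\bm V-\bm R\bm B$ and of $\bm V_\perp$ are $N(\bm0,\bm\Lambda)$, independent of each other and of $\bm W$.

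The identity $\bm X^\top\bm O\bm O^\top\bm X=\bm S-Q\bm a\bm a^\top$ gives $\bm H=\bm V^\top\bm V$. The statistics $(Q,\hat\delta,\hat\sigma)$ come from regressing the second column of $\bm V_\perp$ on the first. Therefore
$$
Q\sim\tau^2\chi^2_m,\qquad\hat\delta\mid Q\sim N(\delta,\sigma^2/Q),\qquad(m-1)\hat\sigma^2\sim\sigma^2\chi^2_{m-1},
$$
with $\hat\sigma$ independent of $(Q,\hat\delta)$.

The estimators of $\delta=\theta-\bm a^\top\bm b$ that we construct are equivariant under rescaling $\bm y_1$ and $\bm y_2$. In analyzing them we may thus take $\sigma=\tau=1$, so that $\cR_0=1/(m-2)$. Let $G_W$ be the gain conditional on $\bm W$, so that $G=\E G_W$. Let $\E_*$ denote expectation given $\bm W$ after reweighting by $(m-2)/Q$. This changes only the law of $Q$, to $\chi^2_{m-2}$. Put $\|\cdot\|_k=(\E_*|\cdot|^k)^{1/k}$.

Define $\bar u,\bar v\ge0$ by
\begin{equation}\label{eq:Hbar}
\bar{\bm H}=\E(\bm H\mid\bm W)/r=\bm\Lambda+\bm B^\top\bm W^\top\bm W\bm B/r=\begin{bmatrix}1+\bar u&\bar H_{12}\\\bar H_{12}&1+\bar v\end{bmatrix}.
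\end{equation}
By \eqref{eq:d}, their marginal laws are
\begin{equation}\label{eq:uv}
\bar u\sim d_\Sigma\chi_n^2/r,\qquad\bar v\sim\delta^2+(d_c-\delta^2)\chi_n^2/r.
\end{equation}
A bar over a statistic means that $(\bm H,Q,\hat\sigma)$ is replaced by $(r\bar{\bm H},m,1)$. In particular,
$$
\bar g_1=\frac{\bar u}{1+\bar u},\quad\bar g_2=\frac{\bar v}{1+\bar v},\quad\bar e=\frac{\bar H_{12}}{(1+\bar u)(1+\bar v)^{1/2}},\quad\bar\ell=m(1+\bar v)\bar q.
$$
Finally, put $\delta_0=\delta/(1+\bar v)^{1/2}$ and $\chi=H_{22}/\{r(1+\bar v)\}$, so that
\begin{equation}\label{eq:ratio}
\ell=\bar\ell\,(q/\bar q)\,\chi/\hat\sigma^2.
\end{equation}

\subsection{Lemmas}

\begin{lemma}[van Trees inequality; Gill and Levit, 1995]\label{lem:vt}
Let $\delta$ have the density $(3/2l)(1-|\delta|/l)_+^2$, whose Fisher information is $12/l^2$. If $\bm y\mid\delta\sim N(\delta\bm z,\bm I)$ for a fixed $\bm z$, then every estimator of $\delta$ has Bayes risk at least $1/(\|\bm z\|^2+12/l^2)$.
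\end{lemma}

\begin{lemma}\label{lem:stein}
Let $\psi$ be a bounded Lipschitz function that may depend on $(\bm H,Q,\hat\sigma)$. The estimator $\hat\theta-s\psi(T)$ has $G_W=\E_*\{2\psi'(T)-\hat\sigma^2\psi^2(T)\}$.
\end{lemma}

\begin{lemma}\label{lem:bound}
Define $w$, $q$ and $\ell$ by \eqref{eq:ell}, with any $\alpha'\in[\alpha,1]$ in place of $\alpha$.
\begin{enumerate}[label=(\alph*)]
\item We have $|\delta_0-\bar e|\le(\bar e^2+\bar g_1\bar g_2)^{1/2}$ and $|\bar e|\le|\delta_0|+(\bar g_1\bar g_2)^{1/2}$. Also $m\delta^2\le4\bar\ell$ and $\bar\ell\ge m\alpha'^2\ge1$.
\item There is a variable $\Delta$, with $\|\Delta\|_k\le C_k\alpha$ for every $k\ge1$, that bounds each of $|\chi-1|$, $|\hat\sigma^2-1|$, $|Q/m-1|$, $|g_i-\bar g_i|$ and $|e-\bar e|$. Moreover, $\max(q/\bar q,\bar q/q)\le(1+2\Delta/\alpha')^2$.
\item Let $\chi_0$ be a noncentral chi-squared variable with at least $r_0$ degrees of freedom, divided by its mean. For $0<k<r_0/2$, $\E\chi_0^{-k}$ is bounded in terms of $k$ and $r_0$ only.
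\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:invariance}
If a safe estimator has gain at least $G_0\ge0$ on $\cN(u,v)$, then so does a safe estimator that depends only on $(\bm O,\bm V,\bm V_\perp)$.
\end{lemma}

\begin{lemma}\label{lem:prior}
Let $\bm\Sigma_W=\bm I$ and $\bm\Theta\succeq\bm\Lambda$. There is a prior on $\bm B$ under which the rows of $\bm V$ are exactly independent $N(\bm0,\bm\Theta)$ and, for $i=1,2$,
$$
(\bm B^\top\bm B)_{ii}\sim(\bm\Theta-\bm\Lambda)_{ii}\times{\rm Beta}(r/2,m/2).
$$
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Given $(\bm W,\bm H,Q,\hat\sigma)$, we have $\hat\delta\sim N(\delta,1/Q)$. Gaussian integration by parts shows that the conditional risk is $Q^{-1}$ times the conditional mean of $1-2\psi'(T)+\hat\sigma^2\psi^2(T)$. Divide by $\cR_0=1/(m-2)$ and average.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bound}]
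(a) By \eqref{eq:Hbar}, $\bar{\bm H}-\bm\Lambda\succeq0$, so $(\bar H_{12}-\delta)^2\le\bar u(\bar v-\delta^2)$. This gives the second inequality. It also gives $(1+\bar u)\delta^2-2\delta\bar H_{12}\le\bar u\bar v$. Dividing by $(1+\bar u)(1+\bar v)$ yields $\delta_0^2-2\delta_0\bar e\le\bar g_1\bar g_2$, which is the first inequality. Hence $\delta_0^2\le4\bar q$. Lastly, $\bar q\ge\alpha'^2\ge1/m$.

(b) Let $\bm\mu_i$ be the $i$th column of $\bm R\bm B$. Then
$$
{\rm var}(H_{ij}\mid\bm W)\le2r\Lambda_{ii}\Lambda_{jj}+2\|\bm\mu_i\|^2\Lambda_{jj}+2\|\bm\mu_j\|^2\Lambda_{ii}\le2r\bar H_{ii}\bar H_{jj}.
$$
Consider the three variables $H_{ij}/\{r(\bar H_{ii}\bar H_{jj})^{1/2}\}$ together with $Q/m$ and $\hat\sigma^2$. Let $\Delta_0$ be the sum of their absolute deviations from their barred values. Each deviation has the law of a Gaussian polynomial of degree two, for which $\|\cdot\|_k\le(k-1)\|\cdot\|_2$ when $k\ge2$ (Janson, 1997, Theorem 5.10). So $\|\Delta_0\|_k\le C_k\alpha$.

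The statistics $g_1,g_2,e$ are bounded by one. On $\{\Delta_0\le1/2\}$ they are Lipschitz in these five variables with a universal constant, because $\bar H_{ii}\ge1$. We may thus take $\Delta=C\Delta_0$. Finally, $w^{1/2}\le(1+\Delta/\alpha')\bar w^{1/2}$ and $\bar q^{1/2}\ge\alpha'$, so
$$
q^{1/2}\le(\bar e^2+w)^{1/2}+\Delta\le(1+2\Delta/\alpha')\bar q^{1/2}.
$$
The same holds with $q$ and $\bar q$ interchanged.

(c) With $f\ge r_0$ degrees of freedom, noncentrality $\lambda$ and $z'=z/(f+\lambda)$,
$$
\E e^{-z\chi_0}=(1+2z')^{-f/2}\exp\Big(-\frac{\lambda z'}{1+2z'}\Big)\le(1+2z/f)^{-f/2}\le(1+2z/r_0)^{-r_0/2}.
$$
The first inequality uses $\exp(x)\ge(1+2x/f)^{f/2}$. Integrate against $z^{k-1}$ over $z>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:invariance}]
This is the Hunt--Stein argument (Kiefer, 1957). Upper triangular matrices $\bm A$ with positive diagonal act on the data by $\bm W\mapsto\bm W\bm A$. They send $(\bm\Sigma_W,\bm B,\bm\Lambda)$ to $(\bm A^\top\bm\Sigma_W\bm A,\bm A^{-1}\bm B,\bm\Lambda)$. By \eqref{eq:d}, they preserve $\theta$, $\cR_0$ and $\cN(u,v)$.

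The set of safe estimators with gain at least $G_0$ on $\cN(u,v)$ is therefore convex and stable under the group. Embed it in the product of the spaces $L^2(P_\omega)$, each with its weak topology. The risk constraints define weakly compact balls. The requirement that all coordinates be the same function is closed, since it can be tested against bounded compactly supported functions and the densities are positive and continuous. So the set is compact, and the group acts on it by continuous affine maps.

The group is solvable. Applying the Markov--Kakutani theorem along its derived series gives a fixed point, that is, an estimator almost surely unchanged by each map $\bm R\mapsto\bm R\bm A$. By Fubini's theorem, it agrees almost surely with a function of $(\bm O,\bm y_1,\bm y_2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Write $\bm B_{(j)},\bm V_{(j)}\in\mathbb R^2$ for the $j$th rows. By the Bartlett decomposition, the entries of $\bm R$ are independent, with $R_{jj}^2\sim\chi^2_{n-j+1}$ and $R_{ji}\sim N(0,1)$ for $i>j$. Also
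$$
\bm V_{(j)}=R_{jj}\bm B_{(j)}+\sum_{i>j}R_{ji}\bm B_{(i)}+\bm\epsilon_j,\qquad\bm\epsilon_j\sim N(\bm0,\bm\Lambda).
$$
Let $\bm\zeta_j$ consist of the first two coordinates of a uniform unit vector in $\mathbb R^{n-j+1}$, independently over $j$. Start from $\bm D_r=\bm\Theta-\bm\Lambda$ and set, for $j=r,\ldots,1$,
$$
\bm B_{(j)}=\bm D_j^{1/2}\bm\zeta_j,\qquad\bm D_{j-1}=\bm D_j-\bm B_{(j)}\bm B_{(j)}^\top.
$$
Each $\bm D_{j-1}$ is positive semidefinite because $\|\bm\zeta_j\|\le1$. Condition on $\bm\zeta_i$, $\bm\epsilon_i$ and the $i$th row of $\bm R$ for all $i>j$. Since $R_{jj}\bm\zeta_j\sim N(\bm0,\bm I_2)$, the row $\bm V_{(j)}$ is then centered normal with covariance
$$
\bm D_j+\sum_{i>j}\bm B_{(i)}\bm B_{(i)}^\top+\bm\Lambda=\bm\Theta.
$$
This proves the first claim.

By rotational invariance of $\bm\zeta_j$, the entry $(\bm D_{j-1})_{ii}$ equals $(\bm D_j)_{ii}$ times a ${\rm Beta}\{(n-j)/2,1/2\}$ variable independent of the earlier steps. The product of these $r$ variables is ${\rm Beta}(m/2,r/2)$. The second claim follows from $\bm B^\top\bm B=\bm D_r-\bm D_0$.
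\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
\emph{Safety.} Take $\alpha'=\alpha$ and $\Gamma\ge1$. With $h(T)=T/(1+T^2)^{1/2}$, the estimator \eqref{eq:est} corresponds to $\psi=\kappa\{T/D+h(T)/(4D^{1/2})\}$. Since $|T|\le D^{1/2}$ and $|h|\le1$,
\begin{equation}\label{eq:psi}
\psi^2\le\frac{2\kappa^2}D,\qquad\psi'\ge\kappa\Big\{\frac3{4D}-\frac{2T^2}{D^2}+\frac{h'(T)}{4D^{1/2}}\Big\}.
\end{equation}
The variable $\hat\sigma T$ is $\delta Q^{1/2}$ plus a standard normal, so $\|\hat\sigma T\|_k\le C_k\bar\ell^{1/2}$ by Lemma \ref{lem:bound}(a). By parts (b) and (c), $\hat\sigma$, $q/\bar q$ and $\bar q/q$ have bounded moments of every order, and $\E_*\chi^{-4/3}\le C$. Hence \eqref{eq:ratio} and H\"older's inequality give
$$
\E_*\frac{T^2}{D^2}\le\E_*\frac{|T|^{1/2}}{(\Gamma\ell)^{5/4}}\le\frac C{\Gamma^{5/4}\bar\ell},\qquad
\E_*\frac{\hat\sigma^2}D\le\frac C{\Gamma\bar\ell},\qquad
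\E_*\frac1D\ge\frac{(\E_*\hat\sigma)^2}{\E_*(\hat\sigma^2D)}\ge\frac c{\Gamma\bar\ell}.
$$
Fix $\Gamma$ so large that $\E_*(T^2/D^2)\le\E_*(1/D)/8$, and $\kappa$ so small that $2\kappa\E_*(\hat\sigma^2/D)\le\E_*(1/D)$. Both choices are universal. Lemma \ref{lem:stein} and \eqref{eq:psi} now yield
\begin{equation}\label{eq:positive}
G_W\ge(\kappa/2)\E_*\{h'(T)D^{-1/2}\}>0.
\end{equation}

\emph{Lower bound.} Let $\omega\in\cN(u,v)$. By \eqref{eq:uv}, $\E\bar u\le u$ and $\E\bar v\le v$. So $\bar u\le4u$ and $\bar v\le4v$ hold together with probability at least $1/2$. On this event, Lemma \ref{lem:bound}(a) and $m\delta^2\le2$ give
$$
\bar\ell\le2m\delta^2+3m(\alpha+\bar g_1)(\alpha+2\bar v)\le CL^2,
$$
where we used $\alpha\le2u/(1+u)$ and $\alpha\le v$. With $\E_*$-probability at least $1/2$, both $|T|\le C$ and $D\le C\bar\ell$. Thus \eqref{eq:positive} gives $G\ge c/L$.

\emph{Upper bound.} Let a safe estimator have gain at least $G_0$ on $\cN(u,v)$. By Lemma \ref{lem:invariance}, we may assume that it depends only on $(\bm O,\bm V,\bm V_\perp)$. For $u',v'>0$, put
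$$
\bm\Theta={\rm diag}(1+u',1+v'),\qquad l^2=u'v'/(1+u').
$$
Take $\sigma=\tau=1$ and $\bm\Sigma_W=\bm I$. Then $\bm\Theta\succeq\bm\Lambda$ whenever $|\delta|\le l$. Let the prior $\Pi$ draw $\delta$ as in Lemma \ref{lem:vt} and then $\bm B$ as in Lemma \ref{lem:prior}.

Under $\Pi$, $(\bm O,\bm V)$ is independent of $(\delta,\bm V_\perp)$. Apply Lemma \ref{lem:vt} conditionally on $(\bm O,\bm V)$ and the first column of $\bm V_\perp$. The Bayes risk is at least
$$
\E\frac1{Q+12/l^2}\ge\E\frac1Q-\frac{12}{l^2}\E\frac1{Q^2}=\cR_0\Big\{1-\frac{12}{(m-4)l^2}\Big\}.
$$
Because the gain is nonnegative everywhere,
\begin{equation}\label{eq:upper}
G_0\,\Pi\{\cN(u,v)\}\le\frac{12}{(m-4)l^2}.
\end{equation}
Choose $u'=u/4$ and $v'=v/8$, so that $L^2/32\le ml^2\le L^2$. Note that $rv/n\ge1/m$. Given any $\delta$ with $\delta^2\le1/(2m)$, Lemma \ref{lem:prior}, \eqref{eq:d} and Markov's inequality show that $\omega\in\cN(u,v)$ with probability at least $1/2$. Also
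\begin{equation}\label{eq:mass}
\Pi(|\delta|\le x)=1-(1-x/l)_+^3\ge\min(1,x/l).
\end{equation}
So $\Pi\{\cN(u,v)\}\ge c/L$, and \eqref{eq:upper} gives $G_0\le C/L$.

\emph{Last assertion.} Take $\bm B=\bm0$, which gives $d_\Sigma=0$ and $\bm c=\bm b+\delta\bm p$, and take $l=r^{-1/2}$. By Lemma \ref{lem:vt} given $(\bm W,\bm y_1)$ and Jensen's inequality, every estimator has Bayes risk at least $1/(n+12r)$. Its mean gain is thus at most $(13r+2)/n\le14r/n$. By \eqref{eq:mass}, $\Pi(\delta^2\le1/m)\ge(r/n)^{1/2}$, and the assertion follows. These parameters lie in $\cN(0,\alpha)$, which also justifies the first regime displayed after the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Under \ref{c2}, $\alpha\to0$ and $L\to\infty$. Fix $\epsilon\in(0,1/2)$. Constants in this proof may depend on $\epsilon$.

\emph{Upper bound.} Use \eqref{eq:upper} with $u'=(1-\epsilon)u$ and $v'=(1-\epsilon)v$, so that $m^{1/2}l\ge(1-\epsilon)L$. A ${\rm Beta}(r/2,m/2)$ variable divided by $r/n$ tends to one in probability, and $\cR_0=o(rv/n)$. Hence, uniformly in $\delta^2\le\cR_0$, the conditional prior probability of $\cN(u,v)$ tends to one. By \eqref{eq:mass}, $\Pi\{\cN(u,v)\}=\{3+o(1)\}/(m^{1/2}l)$. Therefore $\limsup L\,\cG(u,v)\le4/(1-\epsilon)$.

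\emph{Construction.} Use $\alpha'=\{\alpha\min(1,u,v)\}^{1/2}$ in \eqref{eq:ell}, so that $\alpha=o(\alpha')$ and $\alpha'=o\{\min(1,u,v)\}$. Put
$$
L_\pm=(mF_2)^{1/2}\{(3e^2/2+w)^{1/2}\pm e\}.
$$
Both are of order $\ell^{1/2}$. Lemma \ref{lem:bound} gives the following, uniformly in $(\omega,\bm W)$:
\begin{enumerate}[label=(\roman*)]
\item $\bar\ell\to\infty$ and $-\bar L_-\le m^{1/2}\delta\le\bar L_+$;
\item $L_\pm/\bar L_\pm\to1$ in probability, and each moment of $\bar L_\pm/L_\pm$ is eventually bounded;
\item $T=m^{1/2}\delta\{1+o_p(1)\}+O_p(1)$, so $-(1+\epsilon)L_-<T<(1+\epsilon)L_+$ with probability tending to one.
\end{enumerate}

We also need a smooth step function. Let $\varphi_z$ be the $N(0,z)$ density. Choose a probability density $f_0$ that exceeds $(1-\epsilon)/2$ on $[-1,1]$ and has a smooth, compactly supported Fourier transform. Such a density results from convolving the uniform law on $[-1-\epsilon/2,1+\epsilon/2]$ with a sufficiently concentrated density having a transform of this kind. Choose $z_0<1$ so close to one that $f_1=f_0*\varphi_{1-z_0}$ still exceeds $(1-\epsilon)/2$ on $[-1,1]$. Note that $f_1>0$ everywhere. Dividing Fourier transforms gives a Schwartz function $h'$ with $h'*\varphi_{z_0}=f_0$. Its primitive $h$, with $h(-\infty)=0$, satisfies $h(\infty)=1$.

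Let $\psi_0$ be continuous, with $\psi_0(0)=0$ and
$$
\psi_0'(x)=\frac{2(1-\epsilon)}{\{(1+2\epsilon)L_\pm-|x|\}^2}\quad\text{for }0<\pm x<(1+\epsilon)L_\pm,
$$
and $\psi_0'=0$ elsewhere. This choice is guided by the differential inequality $2\psi'\ge\psi^2$, familiar from the bounded normal mean (Bickel, 1981). Put $A_\pm=2(1-\epsilon)/\{(1+2\epsilon)L_\pm\}$ and $\mathcal E=\{\hat\sigma^2\le1/z_0\}$. The estimator is $\hat\theta-s\psi(T)$, where
$$
\psi=1_{\mathcal E}\{\psi_0+(A_++A_-)h-A_-\}.
$$

\emph{Safety.} By Lemma \ref{lem:stein}, $G_W=I_1+I_2$, with
$$
I_1=2\E_*\{1_{\mathcal E}(A_++A_-)h'(T)\},\qquad I_2=\E_*[1_{\mathcal E}\{2\psi_0'(T)-\hat\sigma^2\psi^2(T)\}].
$$
Given $(\bm H,Q,\hat\sigma)$, the statistic $T$ is normal with variance $1/\hat\sigma^2$, which is at least $z_0$ on $\mathcal E$. Hence $I_1\ge0$. The probability of $\mathcal E$ tends to one. By (ii), $\bar\ell$ times the integrand of $I_2$ is uniformly integrable.

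Take any sequence of pairs $(\omega,\bm W)$, and pass to a subsequence along which $m^{1/2}\delta\to\vartheta\in[-\infty,\infty]$. If $\vartheta$ is finite, then $T$ converges in law to $N(\vartheta,1)$, and $I_2=O(1/\bar\ell)$ is negligible compared with $\bar A_\pm\asymp\bar\ell^{-1/2}$. Thus
\begin{equation}\label{eq:local}
G_W=2(\bar A_++\bar A_-)\{f_1(\vartheta)+o(1)\},
\end{equation}
which is eventually positive. If $\vartheta=\pm\infty$, then $h(T)-1_{\{T>0\}}\to0$ in probability. By (iii), the integrand of $I_2$ is then
$$
\frac{4\epsilon(1-\epsilon)}{\{(1+2\epsilon)L_\pm-|T|\}^2}+o_p(1/\bar\ell),
$$
so $\liminf\bar\ell I_2>0$. As the sequence was arbitrary, for all large $n$ we have $G_W>0$ at every $(\omega,\bm W)$.

\emph{Gain.} On $\cN(u,v)$, we have $|m^{1/2}\delta|\le1+o(1)$, and hence $|\delta|=o(\alpha')$. Lemma \ref{lem:bound}(a) then gives $\bar e^2\le2\bar w$ for large $n$. This implies $\bar w(3\bar e^2/2+\bar w)\ge(\bar e^2/2+\bar w)^2$, so
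$$
\frac1{\bar L_+}+\frac1{\bar L_-}=\frac{2(3\bar e^2/2+\bar w)^{1/2}}{\{m(1+\bar v)\}^{1/2}(\bar e^2/2+\bar w)}\ge\frac2{\{m(1+\bar v)\bar w\}^{1/2}}.
$$
By \eqref{eq:uv}, $\bar u\le(1+\epsilon)u$ and $\bar v\le(1+\epsilon)v$ with probability tending to one, uniformly on $\cN(u,v)$. On this event,
$$
m(1+\bar v)\bar w=m(\alpha'+\bar g_1)\{\alpha'(1+\bar v)+\bar v\}\le\{(1+\epsilon)^2+o(1)\}L^2.
$$
Since \eqref{eq:local} holds along every convergent subsequence, with $|\vartheta|\le1$,
$$
\liminf L\,\cG(u,v)\ge\frac{4(1-\epsilon)^2}{(1+\epsilon)(1+2\epsilon)}.
$$
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
As in Brown (1990) and Spiess (2017), we move toward the regression that omits $\bm W$. Our weight responds to both discrepancies. Constants in this proof may depend on $\gamma$ and on the weight function $f$ chosen below.

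\emph{Risk identity.} Let $\bm V_1,\bm V_2$ be the columns of $\bm V$. Given $\bm W$, we can write $\bm V_1\sim N(\bm\xi,\bm I_r)$ and $\bm V_2\mid\bm V_1\sim N(\delta\bm V_1+\bm\eta,\bm I_r)$. Define
$$
\rho=\frac{H_{11}}{H_{11}+Q},\qquad K_1=\frac{F_1-1}\alpha,\qquad K_2=\frac1\alpha\Big\{\frac{H_{22}-H_{12}^2/H_{11}}{(r-1)\hat\sigma^2}-1\Big\},
$$
and consider the estimator
$$
\hat\theta-f(K_1,K_2)\,\rho\,(\hat\delta-H_{12}/H_{11}).
$$
Let $\varsigma$ be the squared sine of the angle between $\bm V_1$ and $\bm\eta$, using any fixed direction if $\bm\eta=\bm0$. Given $(\bm V_1,Q)$, the variables $\hat\delta$, $\hat\sigma$,
$$
H_{12}/H_{11}\sim N(\delta+\bm\eta^\top\bm V_1/H_{11},\,1/H_{11})\quad\text{and}\quad H_{22}-H_{12}^2/H_{11}\sim\chi^2_{r-1}(\varsigma\|\bm\eta\|^2)
$$
are independent. Expanding the squared error gives
\begin{equation}\label{eq:short}
G_W=\E_*[\rho\{2f-(1+\nu)f^2\}],\qquad\nu=(1-\rho)(\bm\eta^\top\bm V_1)^2/H_{11}.
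\end{equation}

\emph{Choice of $f$.} For $\lambda_1,\lambda_2\ge0$ and independent $N_i\sim N(\lambda_i,2)$, put
$$
\Upsilon_{\bm\lambda}(f)=\E\{2f(N_1,N_2)-(1+\lambda_1\lambda_2)f^2(N_1,N_2)\}.
$$
Let $f_R(x_1,x_2)=0.85\exp(-3/8)\prod_{i=1}^2\min\{R,\exp(-x_i/4)\}$. Truncating a positive variable $Y$ at $R$ does not increase $\E Y^2/\E Y$, because $\min(Y,R)/Y$ is nonincreasing in $Y$. Hence, with $\mu=(\lambda_1+\lambda_2)/2$,
$$
(1+\lambda_1\lambda_2)\frac{\E f_R^2}{\E f_R}\le0.85(1+\mu^2)\exp(-\mu/2)\le0.85\times2.32<2.
$$
The maximum over $\mu\ge0$ is attained at $2+\sqrt3$. So $\Upsilon_{\bm\lambda}(f_R)>0$ for all $\bm\lambda$. As $R\to\infty$,
$$
\Upsilon_{\bm0}(f_R)\to(1.7-0.85^2)\exp(-1/4)>0.761.
$$
Next let $f_*(x_1,x_2)=\prod_i\{1+(x_i)_+\}^{-2}$. Since $\E\{1+(N_i)_+\}^{-k}\asymp(1+\lambda_i)^{-k}$, a small $c_0>0$ gives $\Upsilon_{\bm\lambda}(c_0f_*)>0$ for all $\bm\lambda$. Take $f=(1-\epsilon)f_R+\epsilon c_0f_*$ with $R$ large and $\epsilon>0$ small. By concavity of $\Upsilon_{\bm\lambda}$,
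$$
\Upsilon_{\bm\lambda}(f)>0\text{ for all }\bm\lambda,\qquad\Upsilon_{\bm0}(f)>0.76,\qquad f\asymp f_*.
$$

\emph{Safety.} Along any sequence of pairs $(\omega,\bm W)$, put $\lambda_1=\|\bm\xi\|^2/(r\alpha)$ and $\lambda_2=\|\bm\eta\|^2/(r\alpha)$. After passing to a subsequence, there are two cases.

Suppose first that $\bm\lambda$ has a finite limit $\bm\lambda^\infty$. Then $\rho\to\gamma$ and $\varsigma\to1$ in probability. By the central limit theorem, $(K_1,K_2)$ converges in law to independent $N(\lambda_i^\infty,2)$ variables. Since $mr\alpha^2=n$, the Cauchy--Schwarz inequality gives $\nu\le\lambda_1\lambda_2+o_p(1)$, and $\nu$ has bounded moments. So \eqref{eq:short} yields
\begin{equation}\label{eq:limit}
\liminf G_W\ge\gamma\Upsilon_{\bm\lambda^\infty}(f)>0.
\end{equation}

Suppose instead that $\lambda_1+\lambda_2\to\infty$. Write $Y\approx y$ if every moment of $Y/y$ and of $y/Y$ is eventually bounded. For $F>0$, the quantity $\alpha+(F-1)_+$ is within a factor two of $\max(1,F)\{\alpha+(1-1/F)_+\}$. The proof of Lemma \ref{lem:bound}(b), together with part (c), therefore gives $1+(K_1)_+\approx1+\lambda_1$. Applied conditionally on $\bm V_1$, it gives $1+(K_2)_+\approx1+\lambda_2\varsigma$.

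The variable $\varsigma$ is a ratio of noncentral chi-squared variables with $r-1$ and $r$ degrees of freedom. With $\bm\xi_\perp$ the part of $\bm\xi$ orthogonal to the direction of $\bm\eta$, it follows that
$$
\varsigma\approx\varsigma_0=\frac{r+\|\bm\xi_\perp\|^2}{r+\|\bm\xi\|^2}\ge\frac r{r+\|\bm\xi\|^2}\ge\frac1{1+\lambda_1}.
$$
Put $y=(1+\lambda_1)(1+\lambda_2\varsigma_0)\ge1+\lambda_1+\lambda_2$. Then $f(K_1,K_2)\approx y^{-2}$ and $\rho\approx1$. Because $r\alpha^2=O(1)$,
$$
\|\nu\|_k\le C_k\|\bm\eta\|^2\frac{1+\|\bm\xi\|^2}{r+\|\bm\xi\|^2}\le C_ky.
$$
By \eqref{eq:short} and H\"older's inequality, $G_W\ge cy^{-2}-Cy^{-3}$, which is eventually positive. The two cases show that the estimator is safe for all large $n$.

\emph{Gain.} We have $\|\bm\xi\|^2=r\bar u$ and $\|\bm\eta\|^2\le2r(\bar v+\delta^2\bar u)$. Under \ref{c3}, \eqref{eq:uv} thus gives $\bm\lambda\to\bm0$ in probability, uniformly on $\cN(u,v)$. The result follows from \eqref{eq:limit}, $G_W\ge0$ and $\Upsilon_{\bm0}(f)>0.76$.
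\end{proof}

\end{document}
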